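# Minimax Entropy Estimation from Mixing Samples under Turing-Type Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shannon's entropy of a distribution on a countable alphabet is estimated from $n$ consecutive terms of a stationary sequence having that distribution as its marginal. The expected probability not covered by $v$ independent draws is assumed to be at most $C_0v^{-\delta}$, where $0<\delta<1$. For independent samples, Zhang (2012) obtained a mean squared error of $O(n^{-1}+n^{-2\delta})$. Here independence is dropped, and the minimax mean squared error is determined up to constant factors. If the $\beta$-mixing coefficients decay as $j^{-a}$, for any $a>0$, it is
$$n^{-\min(1,a)}+(n\ln n)^{-2a\delta/(a+\delta)}.$$
It is $n^{-1}+n^{-2\delta}$ under geometric $\beta$-mixing, and $n^{-1}+(n\ln n)^{-2\delta}$ under $\varphi$-mixing with exponent $a>1$, which includes independence. A single block jackknife, which uses no tail or mixing parameter, attains the rate in the geometric case and whenever $a\ge2$. Where the second term dominates, Zhang's estimator and the plug-in are shown to miss the minimax rate by at least a power of $\ln n$.

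*AMS Subject Classifications.* Primary 62G05; secondary 62C20, 60G10. *Keywords and phrases.* Entropy estimation, minimax rates, mixing, jackknife, Turing's formula.

## 1 Introduction and Summary

Consider a strictly stationary sequence $\{X_i; i\in\mathbb Z\}$ on a countable alphabet, with marginal distribution $\{p_k\}$. The quantity to be estimated from $X_1,\dots,X_n$ is
$$H=-\sum_kp_k\ln p_k .$$
Even for independent and identically distributed (*iid*) samples, no rate of convergence is possible without a restriction on the tail (Antos & Kontoyiannis, 2001). Zhang (2012) measured the tail by
$$\zeta_{1,v}=\sum_kp_k(1-p_k)^v .$$
This is the expected probability of the letters missed by $v$ independent draws, the target of Turing's formula (Good, 1953). Since $H=\sum_{v\ge1}\zeta_{1,v}/v$, Zhang estimated the first $n-1$ terms of this series without bias. Let $y_k$ be the letter counts and $\hat p_k=y_k/n$. The plug-in estimator and Zhang's estimator, in the form given by Schürmann (2015), are
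$$\hat H=-\sum_k\hat p_k\ln\hat p_k,\qquad \hat H_z=\sum_{k:\,y_k\ge1}\hat p_k\sum_{j=y_k}^{n-1}\frac1j .\tag{1}$$

Theorem 2 of Zhang (2012) concerns *iid* samples from three subclasses $P_1,P_2,P_3$. It gives $\hat H_z$ a mean squared error of $O(1/n)$ on $P_1\cup P_2$ and of $O(n^{-2\delta})$ on $P_3$. Each distribution in these subclasses satisfies, for some $C_0$,
$$\zeta_{1,v}\le C_0v^{-\delta}\quad\text{for all }v\ge1.\tag{2}$$
Here $\delta\in(0,1)$ is arbitrary on $P_1$, is $1/2$ on $P_2$, and is Zhang's $\delta<1/2$ on $P_3$.

The closest later work is by Mesner (2025). For *iid* samples and the same estimator, it proves minimax optimality when $p_k=O(k^{-2})$ and efficiency when $p_k=o(k^{-2})$. On large finite alphabets, Valiant & Valiant (2011), Jiao, Venkat, Han & Weissman (2015) and Wu & Yang (2016) showed that the best estimators perform as the plug-in would with $n\ln n$ observations. Han, Jiao & Weissman (2015) and Hao & Orlitsky (2019) gave adaptive and distribution-wise forms of this fact. All these results assume independence. For Markov chains, Han *et al.* (2018) studied the entropy rate on finite state spaces, and Skorski (2026) studied the missing mass.

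This paper improves Zhang's theorem by replacing independence with mixing and finding the optimal rates. Let $\beta(j)$ be the total variation distance between the joint law of $(\{X_i\}_{i\le0},\{X_i\}_{i\ge j})$ and the product of its two marginals. Let $\varphi(j)=\sup|P(E'\mid E)-P(E')|$, where $E$ and $E'$ range over events determined by the first and the second of these families, with $P(E)>0$. Then $\beta(j)\le\varphi(j)$. Under (2), and with $\gamma=a\delta/(a+\delta)$, the results on worst-case mean squared error are as follows.

| Dependence | Minimax order | Lower bound for $\hat H$ and $\hat H_z$ |
|---|---|---|
| $\varphi(j)\le Aj^{-a}$, $a>1$ | $n^{-1}+(n\ln n)^{-2\delta}$ | $n^{-2\delta}$ |
| $\beta(j)\le Ae^{-\lambda j}$, $\lambda>0$ | $n^{-1}+n^{-2\delta}$ | $(n/\ln n)^{-2\delta}$ |
| $\beta(j)\le Aj^{-a}$, $a>0$ | $n^{-\min(1,a)}+(n\ln n)^{-2\gamma}$ | $n^{-2\gamma}$ |

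The first line contains the *iid* case, where it improves Zhang's rate on $P_3$ by the factor $(\ln n)^{2\delta}$. That gain is what the finite-alphabet theory suggests for independent samples. The main contribution is the treatment of dependent samples. In particular, the logarithmic gain survives arbitrarily slow polynomial mixing in the second term of the rate. Under polynomial $\beta$-mixing, the rate $1/n$ is attainable exactly when $1/a+1/\delta\le2$.

The estimator is built in three steps, for sufficiently large $n$ and a fixed constant $c>0$.

*Thinning.* Let $[h]_2$ be the largest power of 2 dividing $h$, and set
$$i_1=1,\qquad i_{h+1}=i_h+1+\left\lfloor [h]_2/(\ln n)^2\right\rfloor,\qquad Y_h=X_{i_h}.$$
Since $\sum_{h'\le h}[h']_2\le h(1+\log_2h)$, one has $i_h\le h\,[1+O(1/\ln n)]$ uniformly in $h\le n$. The number $n'$ of retained observations, those with $i_h\le n$, therefore satisfies $n'\sim n$.

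*Blocking.* Let $s=\lceil c\ln n\rceil$ and $r=2s-1$. Take the largest power of 2 not exceeding $n/(\ln n)^2$, and let $b$ be its largest multiple with $rb\le n'$. Then $N=rb\sim n$. Cut $Y_1,\dots,Y_N$ into $r$ consecutive blocks of size $b$. For each set of $m$ blocks, compute the plug-in entropy of the pooled observations. Let $\bar H_m$ be the average of these $\binom rm$ values.

*Extrapolation.* Define
$$F(x)=\frac{4^{s-1}}{s^2}\prod_{j=1}^{s-1}\left(x-\cos^2\frac{j\pi}{s}\right),\qquad Q(x)=xF(x)^2=\sum_{m=1}^rw_mx^m .$$
The estimator is
$$\tilde H=\sum_{m=1}^rw_m\bar H_m.\tag{3}$$
The polynomial $F$ is Fejér's kernel: $F(\cos^2t)=[\sin(st)/(s\sin t)]^2$. Thus $F(1)=1$, and $0\le F(x)\le\min\{1,[s^2(1-x)]^{-1}\}$ on $[0,1]$. The absolute values of the coefficients of $F$ sum to at most $8^s$. Consequently
$$\sum_mw_m=1,\qquad\sum_m|w_m|\le64^s,\qquad0\le Q(x)\le\frac{4x}{[1+s^2(1-x)]^2}\ \text{ on }[0,1].\tag{4}$$

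Several ingredients are borrowed. Jackknifing and extrapolating the plug-in go back to Zahl (1977) and Strong *et al.* (1998). For higher-order jackknives, see Schucany, Gray & Owen (1971) and Jiao & Han (2017). Lyu & Huang (2026), working with *iid* streams, extrapolate distinct counts with Chebyshev weights and control the noise by the absolute sum of the weights, as is done here. The thinning adapts the Cantor-type blocking of Merlevède, Peligrad & Rio (2009), and the coupling is in the manner of Berbee (1979).

The construction works under dependence because the bias of the plug-in is a positive Laplace transform in the number of independent blocks, *whatever the dependence inside a block*. One set of weights therefore serves all dependence structures.

Section 2 proves the upper and lower bounds. Section 3 comments on their scope. Section 4 treats $\hat H$ and $\hat H_z$.

## 2 Main Results

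Letters of zero probability are ignored. The symbol $C$ denotes constants that depend only on $c$ and on the parameters in the stated assumptions. Assertions hold for all $n$ above a threshold that depends on the same quantities.

Assume until further notice that
$$H<\infty,\qquad\beta(j)\le Aj^{-a}\ \text{ for all }j\ge1,\tag{5}$$
where $a>0$. Put
$$\omega=n^{-a/(1+a)},\qquad n_*=(1+s^2)b\asymp n\ln n,\qquad L=1+\ln(2n).$$
Let $\ell$ be the largest power of 2 not exceeding $n^{1/(1+a)}=n\omega$. Then $\ell$ divides $b$, and $i_\ell\le2\ell$. Cut $\{Y_h\}$ into consecutive groups of $\ell$ terms, called *segments*. The bias will be governed by
$$\rho_n=E\ln\left(1+\frac{V}{n_*p_{X_0}}\right),\qquad V=\#\{j:|j|\le2\ell,\ X_j=X_0\}.$$

The first lemma makes the segments independent.

**Lemma 1** *On an extended probability space there are $Y_1^*,\dots,Y_N^*$, whose segments are iid copies of $(Y_1,\dots,Y_\ell)$, such that $\Xi=\#\{h\le N:Y_h\ne Y_h^*\}$ satisfies*
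$$\|\Xi\|_\nu\le Cn\omega(\ln n)^{2a},$$
*where $\nu=2$ if $a>1$ and $\nu=1$ if $a\le1$.*

*Proof.* Let $\mathcal L_j$ be the law of $(Y_1,\dots,Y_{2^j})$. Since $[i2^j+h]_2=[h]_2$ for $1\le h<2^j$, stationarity shows that every dyadic group $(Y_{i2^j+1},\dots,Y_{(i+1)2^j})$ has law $\mathcal L_j$. The two halves of a dyadic group of size $2^{j+1}$ are more than $2^j/(\ln n)^2$ apart in time. Hence the total variation distance between $\mathcal L_{j+1}$ and $\mathcal L_j\otimes\mathcal L_j$ is at most $\beta_j=A(\ln n)^{2a}2^{-ja}$.

Choose $J$ with $N\le2^J<2N$ and start from $(Y_1,\dots,Y_{2^J})$. Proceed through $j=J-1,\dots,\log_2\ell$. Before step $j$, the current vector consists of $2^{J-j-1}$ independent groups with law $\mathcal L_{j+1}$. Replace each of them, independently, through a maximal coupling with $\mathcal L_j\otimes\mathcal L_j$. After the last step the segments are *iid*.

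The number of groups altered at step $j$ is binomial, with success probability at most $\beta_j$. The number of coordinates altered at that step therefore has mean at most $2^J\beta_j$ and standard deviation at most $(2^{J+j+1}\beta_j)^{1/2}$. The means sum to at most $C(\ln n)^{2a}n\ell^{-a}$. If $a>1$, the standard deviations sum to at most $C(\ln n)^a(n\ell^{1-a})^{1/2}$. Both $n\ell^{-a}$ and $(n\ell^{1-a})^{1/2}$ are of order $n\omega$. □

A star on a statistic means that it is computed from $\{Y_h^*\}$. This sequence is extended by further independent segments when more than $r$ blocks are needed.

**Lemma 2** *Let $U_1,U_2,\dots$ be iid, bounded and nonnegative, with mean $p>0$. Let $\bar U_m$ be the average of the first $m$ terms. There is a function $\kappa\ge0$ such that, for every $m\ge1$,*
$$E\left[\bar U_m\ln(\bar U_m/p)\right]=\int_0^\infty e^{-mu}\kappa(u)\,du .$$

*Proof.* The function $\psi(t)=-\ln Ee^{-tU_1}$ is strictly increasing. It satisfies $\psi(t)\le pt$, and $\psi(t)/t\to p$ as $t\to0$. By symmetry,
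$$E\left[\bar U_me^{-mt\bar U_m}\right]=\psi'(t)e^{-m\psi(t)}.$$
Frullani's formula gives $y\ln(y/p)=\int_0^\infty y(e^{-mpt}-e^{-myt})\,dt/t$. For each $y$ the integrand has constant sign, so Fubini's theorem applies. The expectation in the lemma is therefore the limit, as $\epsilon\to0$, of
$$\int_\epsilon^\infty\left[pe^{-mpt}-\psi'(t)e^{-m\psi(t)}\right]\frac{dt}t=\int_{p\epsilon}^\infty\frac{p\,e^{-mu}}u\,du-\int_{\psi(\epsilon)}^{\psi(\infty)}\frac{e^{-mu}}{\psi^{-1}(u)}\,du .$$
Moving the lower limit $p\epsilon$ to $\psi(\epsilon)$ changes the first integral on the right by at most $p\ln[p\epsilon/\psi(\epsilon)]$, which tends to 0. The formula follows with
$$\kappa(u)=\frac pu-\frac{1_{[u<\psi(\infty)]}}{\psi^{-1}(u)}.$$
This function is nonnegative because $\psi^{-1}(u)\ge u/p$. □

Let $\{q_k\}$ be the empirical distribution of $m$ starred blocks, and put $D_m=E\sum_kq_k\ln(q_k/p_k)$. Then $H-D_m$ is the expected plug-in entropy of these blocks.

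**Lemma 3** *For every $m\ge1$,*
$$D_m\le E\ln\left(1+\frac{V}{mb\,p_{X_0}}\right).\tag{6}$$
*Moreover, $B_n=H-E\tilde H^*$ satisfies $0\le B_n\le4\rho_n$.*

*Proof.* Write
$$D_m=\frac1{mb}\sum_{h\le mb}E\ln\frac{q_{Y_h^*}}{p_{Y_h^*}}.$$
Let $V_h$ count the occurrences of $Y_h^*$ in its own segment. Given that segment, the mean of $q_{Y_h^*}$ is at most $p_{Y_h^*}+V_h/(mb)$. A segment spans at most $2\ell$ time units, so $(Y_h^*,V_h)$ is distributed as $(X_0,V')$ for some $V'\le V$. Jensen's inequality gives (6).

Apply Lemma 2 to the relative frequencies of letter $k$ in the starred blocks, and sum over $k$. This gives $D_m=\int_0^\infty e^{-mu}\kappa(u)\,du$ for all $m$, with a single $\kappa\ge0$. Since $\sum_mw_m=1$,
$$B_n=\sum_mw_mD_m=\int_0^\infty Q(e^{-u})\kappa(u)\,du\ge0.$$
Expand $x[1+s^2(1-x)]^{-2}=\sum_{m\ge1}\pi_mx^m$. The $\pi_m$ are nonnegative, they sum to 1, and
$$\sum_m\frac{\pi_m}m=\int_0^1\frac{dx}{[1+s^2(1-x)]^2}=\frac1{1+s^2}.$$
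By (4), $B_n\le4\sum_m\pi_mD_m$. The right side of (6) is concave in $1/m$, so the last sum is at most $\rho_n$. □

The weights in (3) are large, and it must be shown that they amplify only a small part of the noise. Let
$$\tilde p_k=p_k+1/n,\qquad g(k)=-\ln\tilde p_k,\qquad W=\sum_kq_k\ln(q_k/\tilde p_k).$$
The plug-in entropy of $\{q_k\}$ equals $\sum_kq_kg(k)-W$.

**Lemma 4** *If $W$ is computed from $m\le r$ starred blocks, then $\operatorname{Var}(W)\le C(\ln n)^5\omega\rho_n$.*

*Proof.* Put $M=mb$, $z_k=Mq_k$ and $f(z)=z\ln z$, so that $MW=\sum_k[f(z_k)-z_k\ln(M\tilde p_k)]$. Define
$$d_k=\begin{cases}\ln(q_k/\tilde p_k),&z_k\ge1,\\-1-\ln(M\tilde p_k),&z_k=0.\end{cases}$$
In both cases $|d_k|\le L$.

Replace the $i$th segment by an independent copy, obtaining counts $z_k'$ and a value $W^{(i)}$. If $z_k\ge1$, convexity gives $f(z_k)-f(z_k')\le(z_k-z_k')(1+\ln z_k)$. If $z_k=0$, then $f(z_k)-f(z_k')\le0$. Since $\sum_k(z_k-z_k')=0$, it follows that
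$$M(W-W^{(i)})\le\sum_k(z_k-z_k')d_k.$$
The right side is a sum of $2\ell$ terms $\pm d_k$, one for each observation in the old and the new segment. The new segment is independent of $\{d_k\}$. The Efron–Stein inequality (Boucheron, Lugosi & Massart, 2013, Theorem 3.1) and the Cauchy–Schwarz inequality now give
$$\operatorname{Var}(W)\le\sum_iE(W-W^{(i)})_+^2\le\frac{2\ell}M\sum_kE\left[(q_k+p_k)d_k^2\right].\tag{7}$$

If $p_k\le1/n$, the $k$th expectation is at most $2L^2p_k$. Otherwise put $x=(q_k/\tilde p_k)^{1/2}$. When $1/2\le x\le2$, one has $1+x^2\le5$ and $d_k^2\le16(x-1)^2$. For all other $x$, one has $1+x^2\le5(x-1)^2$. In either case,
$$(q_k+p_k)d_k^2\le80L^2\left(\sqrt{q_k}-\sqrt{\tilde p_k}\right)^2\le160L^2\left[\left(\sqrt{q_k}-\sqrt{p_k}\right)^2+\frac1n\right].$$
Since $\sum_k(\sqrt{q_k}-\sqrt{p_k})^2\le\sum_kq_k\ln(q_k/p_k)$, the last sum in (7) is at most
$$160L^2\left[D_m+\sum_k\min(p_k,1/n)\right].$$
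By (6), by $V\ge1$, and by $\min(1,x)\le2\ln(1+x)$, the bracket is at most $3E\ln[1+V/(bp_{X_0})]$. By concavity this is at most $3(1+s^2)\rho_n$. Finally, $\ell/M\le C\omega\ln n$. □

The covariance inequality of Davydov (1968) will be used in the form
$$|\operatorname{Cov}(f(X_0),f(X_j))|\le12\,\beta(j)^{1-2/u}\|f(X_0)\|_u^2,\qquad2<u\le\infty.\tag{8}$$
Define
$$\Lambda_n=\frac1N\sum_{h\le N}[g(Y_h)-Eg(X_0)],\qquad\varepsilon_n=n^{9c/2}\left(\sqrt{\omega\rho_n}+\omega\right).$$
The next result needs no tail condition beyond finite entropy.

**Theorem 1** *Under (5), with $B_n\in[0,4\rho_n]$ as in Lemma 3,*

1. *if $a>1$, then $\|\tilde H-H+B_n-\Lambda_n\|_2\le C\varepsilon_n$; and*
2. *if $a\le1$, then $\|\tilde H-H+B_n\|_1\le C\varepsilon_n$.*

*Proof.* Let $\bar W_m$ be the average of $W$ over all sets of $m$ blocks, and let $T=\sum_mw_m\bar W_m$. Averaging over these sets gives every block the same weight, and $\sum_mw_m=1$. Hence $\tilde H=Eg(X_0)+\Lambda_n-T$. The same identity holds for the starred sample, so
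$$\tilde H-H+B_n-\Lambda_n=-(T-T^*)-(T^*-ET^*).$$

The increments of $z\ln z$ on $\{0,\dots,n\}$ lie in $[0,L]$, and the oscillation of $g$ is at most $L$. Changing one observation therefore changes any $W$ by at most $2L/b$. By (4), $|T-T^*|\le64^s\cdot2L\Xi/b$. By (4) and Lemma 4,
$$\|T^*-ET^*\|_2\le C\,64^s(\ln n)^{5/2}\sqrt{\omega\rho_n}.$$
Since $\ln64<9/2$, the product of $64^s$ and any fixed power of $\ln n$ is $O(n^{9c/2})$. Lemma 1 now gives
$$\|\tilde H-H+B_n-\Lambda_n\|_\nu\le C\varepsilon_n,$$
which proves part 1.

For part 2, use the independence of the starred segments and (8) with $u=\infty$:
$$\operatorname{Var}(\Lambda_n^*)\le\frac{CL^2}{N}\left[1+\sum_{j\le2\ell}\beta(j)\right]\le C(\ln n)^3\omega^2.$$
Also $|\Lambda_n-\Lambda_n^*|\le2L\Xi/N$. Hence $\|\Lambda_n\|_1\le C\varepsilon_n$. □

It remains to separate the effects of the tail and of the dependence on $\rho_n$. Let
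$$G(x)=\sum_kp_k\ln(1+x/p_k).$$

**Lemma 5**

1. *Under (2), $G(x)\le Cx^\delta$ for $0<x\le1$.*
2. *For every real $t\ge1$,*
$$\rho_n\le G(3t/n_*)+2\int_t^\infty\beta(\lceil y\rceil)\frac{dy}y+C\omega .$$
3. *If $\tau=1+2\sum_j\varphi(j)<\infty$, then $\rho_n\le G(\tau/n_*)+C\omega$.*

*Proof.* Expanding $-\ln p$ and $-\ln[(p+x)/(1+x)]$ in powers of $1-p$ gives
$$G(x)=\ln(1+x)+\sum_{v\ge1}\frac{1-(1+x)^{-v}}v\,\zeta_{1,v}\le x+C_0\sum_{v\ge1}v^{-\delta}\min(x,1/v).$$
This proves part 1.

For part 2, put $U=(n_*p_{X_0}+V)/(n_*p_{X_0}+3t)$. Then
$$\rho_n=G(3t/n_*)+E\ln U,\qquad E\ln U\le\int_0^\infty P(U>1+x)\frac{dx}{1+x}.$$
Fix $x>0$, and let $j_0=\lceil t(1+x)\rceil$. The event $U>1+x$ means that $V>3t(1+x)+xn_*p_{X_0}$. At most $3t(1+x)$ indices satisfy $|j|<j_0$. On this event, therefore, one of the ranges $j_0\le j\le2\ell$ and $-2\ell\le j\le-j_0$ contains more than $xn_*p_{X_0}/2$ occurrences of $X_0$.

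If such a range were independent of $X_0$, Markov's inequality would bound the probability of this by $z/x$, where $z=4\ell/n_*$. Its true probability is larger by at most $\beta(j_0)$. Thus
$$P(U>1+x)\le2\beta(j_0)+2\min(1,z/x).$$
The first term integrates to the integral in the statement. The second integrates to at most $2z[1+\ln(1+1/z)]$, which is at most $C\omega$ because $z\asymp\omega/\ln n$.

For part 3, stationarity gives
$$P(X_{-j}=k\mid X_0=k)=P(X_j=k\mid X_0=k)\le p_k+\varphi(j).$$
So $E(V\mid X_0=k)\le\tau+4\ell p_k$. Jensen's inequality gives $\rho_n\le G(\tau/n_*)+4\ell/n_*$. □

Now fix $\delta\in(0,1)$ and positive constants $C_0,A,\lambda$. Consider the following conditions, each required for all $j\ge1$.

**Condition 1** *$\varphi(j)\le Aj^{-a}$, where $a>1$.*

**Condition 2** *$\beta(j)\le Ae^{-\lambda j}$.*

**Condition 3** *$\beta(j)\le Aj^{-a}$, where $a>0$.*

Let $\mathcal C_i$ be the class of stationary sequences that satisfy (2) and Condition $i$. Under Condition 2, put $a=2$. Then (5) holds in every class, with a suitable $A$. Define
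$$e_n=\begin{cases}(n\ln n)^{-\delta}&\text{for }\mathcal C_1,\\ n^{-\delta}&\text{for }\mathcal C_2,\\(n\ln n)^{-\gamma}&\text{for }\mathcal C_3,\end{cases}\qquad\gamma=\frac{a\delta}{a+\delta}.$$

**Theorem 2** *For $i=1,2,3$,*
$$\inf_{\hat G}\ \sup_{\mathcal C_i}E(\hat G-H)^2\asymp n^{-\min(1,a)}+e_n^2,$$
*where the infimum is over all estimators based on $X_1,\dots,X_n$. Moreover,*

1. *if $a>1$ and $9c<a/(1+a)-1/2$, the rate is attained by $\tilde H$; in particular, $c=1/60$ serves for all $\delta,C_0,A,\lambda$ and all $a\ge2$; and*
2. *if $a\le1$, the rate is attained by a truncated median of finitely many estimators of the form (3), tuned with $a$, $\delta$ and $C_0$.*

*Proof of the upper bounds.* In every class,
$$\rho_n\le C(e_n+\omega).\tag{9}$$
For $\mathcal C_1$ this follows from parts 1 and 3 of Lemma 5. For the other classes it follows from parts 1 and 2, with $t=\lambda^{-1}\ln n$ for $\mathcal C_2$ and $t=n_*^{\delta/(a+\delta)}$ for $\mathcal C_3$.

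Suppose $a>1$. The condition on $c$ says that $n^{9c}\omega=o(n^{-1/2})$. Theorem 1, the inequality $Cn^{9c/2}\sqrt{\omega\rho_n}\le\rho_n+C^2n^{9c}\omega$, and (9) give
$$\|\tilde H-H-\Lambda_n\|_2\le Ce_n+o(n^{-1/2})\tag{10}$$
uniformly over the class.

Since $(1-p)^v\ge1/2$ for $p\le1/(2v)$,
$$P\left(p_{X_0}\le\frac1{2v}\right)\le2\zeta_{1,v}\le2C_0v^{-\delta}.$$
Thus every moment of $|\ln p_{X_0}|$ is bounded over the class. Choose a finite $u>2$ with $a(1-2/u)>1$. By (8), for all real $\alpha_1,\dots,\alpha_n$,
$$\operatorname{Var}\left(\sum_i\alpha_if(X_i)\right)\le C\|f(X_0)\|_u^2\sum_i\alpha_i^2.\tag{11}$$
As $|g(k)|\le1+|\ln p_k|$, this gives $E\Lambda_n^2\le C/n$. Together with (10), it proves the upper bound in part 1.

Suppose $a\le1$, so that the class is $\mathcal C_3$. Because $\delta<1$, one has $\gamma<a/(1+a)$. Choose $c$ with $9c<a/(1+a)-\gamma$. By (9), $\rho_n\le Ce_n$, and $\varepsilon_n\le Cn^{-\epsilon}e_n$ for some $\epsilon>0$. Theorem 1 and Markov's inequality give
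$$P(|\tilde H-H|>Ce_n)\le Cn^{-\epsilon}.$$

Fix an odd integer $d\ge2/\epsilon$. Take $d$ stretches of the sample, each of length $n_1=\lfloor n/(2d)\rfloor$, with gaps of length $n_1$ between them. Their joint law is within $d\beta(n_1)\le Cn^{-a}$ of the product law in total variation. Compute (3) on each stretch and take the median. Its error exceeds $Ce_n$ with probability at most
$$2^d(Cn^{-\epsilon})^{d/2}+Cn^{-a}\le Cn^{-a}.$$
Truncate the median to the interval $[0,\,C_0\sum_vv^{-1-\delta}]$, which contains $H$. The resulting mean squared error is at most $C(e_n^2+n^{-a})$. □

*Proof of the lower bounds.* Let $h(\mu)$ be the entropy of $(\mu,1-\mu)$. Suppose that a distribution puts mass $1-\mu\ge1/2$ on the letter 0 and the rest on at most $K$ other letters. Then
$$\zeta_{1,v}\le\mu^v+\min(\mu,K/v)\le2\mu^{1-\delta}K^\delta v^{-\delta}.\tag{12}$$
The three terms $n^{-1}$, $e_n^2$ and $n^{-a}$ are treated in turn.

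*The term $n^{-1}$.* Fix $\mu_0\in(0,1/8)$ with $2(2\mu_0)^{1-\delta}\le C_0$. By (12), the *iid* Bernoulli sequences with parameters $\mu_0$ and $\mu_0+n^{-1/2}$ belong to every class. Their entropies differ by a quantity of order $n^{-1/2}$. The Kullback–Leibler divergence between the two laws of the sample is bounded. Le Cam's two-point method gives a lower bound of order $1/n$.

*The term $e_n^2$.* The following consequence of Theorem 1 of Wu & Yang (2016) is used. There is an absolute constant $c_0>0$ such that, for all large $K$, every estimator based on $M=\lfloor c_0K/\ln K\rfloor$ *iid* observations has mean squared error at least $c_0$ for the entropy of some distribution on $K$ letters. The hard distribution will be given a small total mass and made to appear in runs.

Let $\{\xi_i\}$ be *iid* Bernoulli$(\theta)$ variables. Independently, attach to the indices *iid* labels drawn from a distribution $q$ on $\{1,\dots,K\}$. Fix an integer $t\in[1,n]$. Let $X_i$ be the label of the latest $j\in(i-t,i]$ with $\xi_j=1$, and let $X_i=0$ if there is no such $j$. This sequence is stationary. With $\mu=1-(1-\theta)^t$, its marginal entropy is
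$$H=h(\mu)+\mu H(q).$$
It also satisfies
$$\beta(j)\le2\mu\,1_{[j<t]}.\tag{13}$$
For $j\ge t$, the past and the future use disjoint indices. For $j<t$, resample all variables with nonpositive indices. This produces a future that is independent of the past. It agrees with the original future unless the old or the new $\xi$'s contain a one in $(-t,0]$, an event of probability at most $2\mu$.

The sample is determined by the $\xi$'s and by $S=\sum_{j=2-t}^n\xi_j$ labels. If $\mu\le1/2$, then $t\theta\le2\mu$, and so $ES\le4n\mu/t$.

Put $\bar n=n\ln n$, and choose
$$t=1\ \text{ for }\mathcal C_1,\qquad t=\left\lceil\frac{\delta\ln n}{2\lambda}\right\rceil\ \text{ for }\mathcal C_2,\qquad t=\left\lfloor\bar n^{\delta/(a+\delta)}\right\rfloor\ \text{ for }\mathcal C_3.$$
For a small constant $\eta>0$, set
$$x=t/\bar n,\qquad\mu=\eta x^\delta,\qquad K=\lfloor x^{\delta-1}\rfloor.\tag{14}$$
Then $\mu\asymp e_n$, $K\to\infty$ and $K\le n^2$.

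By (12), the tail condition (2) holds for every $q$ once $2\eta^{1-\delta}\le C_0$. The mixing conditions hold as well:

- For $\mathcal C_1$, the sequence is *iid*.
- For $\mathcal C_2$ and $j<t$, one has $2\mu\le An^{-\delta/2}\le Ae^{-\lambda j}$.
- For $\mathcal C_3$, one has $2\mu\le2\eta t^{-a}\le At^{-a}$ if $2\eta\le A$.

Furthermore, if $\eta\le c_0/64$,
$$ES\le\frac{4\eta x^{\delta-1}}{\ln n}\le\frac{16\eta K}{\ln K}\le\frac M2.$$
Chebyshev's inequality gives $P(S>M)\le2/M$.

Let $\hat G$ have maximal risk $R$ over the class. Given $M$ independent draws from $q$, simulate the $\xi$'s. If $S\le M$, use the draws as labels and estimate $H(q)$ by $[\hat G-h(\mu)]/\mu$. Otherwise estimate it by 0. For every $q$, the mean squared error is at most
$$R/\mu^2+2(\ln K)^2/M.$$
Averaging over the simulation does not increase this error, and the second term tends to 0. Hence $R\ge c_0\mu^2/2$, which is of order $e_n^2$.

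*The term $n^{-a}$ for $\mathcal C_3$.* Take $t=2n$, and choose $\theta$ so that $\mu=1-(1-\theta)^t$ equals $A(2n)^{-a}/2$. Start from an *iid* Bernoulli$(\mu_0)$ sequence independent of $\{\xi_i\}$. Set its $i$th term to zero whenever $\xi_j=1$ for some $j\in(i-t,i]$. The argument for (13) applies unchanged, so this sequence is in $\mathcal C_3$. Its marginal entropy is at least $h(\mu_0/2)$.

The whole sample is zero if $\xi_j=1$ for some $j\in(-n,0]$. This has probability $1-\sqrt{1-\mu}\ge\mu/2$. The constant sequence 0 is also in $\mathcal C_3$, and its entropy is 0. Whatever value an estimator assigns to the all-zero sample, its risk under one of these two sequences is at least $\mu\,h(\mu_0/2)^2/8$. This is of order $n^{-a}$. □

In most of the range where the rate is $1/n$, the limiting constant can be identified.

**Corollary 1** *Let $a>1$, and let $c$ be as in part 1 of Theorem 2. Suppose that the sequence belongs to $\mathcal C_1$ with $\delta\ge1/2$, to $\mathcal C_2$ with $\delta>1/2$, or to $\mathcal C_3$ with $1/a+1/\delta\le2$. Then*
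$$nE(\tilde H-H)^2\to\sigma^2=\sum_{j\in\mathbb Z}\operatorname{Cov}(\ln p_{X_0},\ln p_{X_j}),$$
*and $\sqrt n(\tilde H-H)$ converges in distribution to $N(0,\sigma^2)$.*

*Proof.* In these cases $e_n=o(n^{-1/2})$. By (10), $\tilde H-H$ may be replaced by $\Lambda_n$.

Dominated convergence gives $\|g(X_0)+\ln p_{X_0}\|_u\to0$. The weights $1/N$ on the retained observations and the weights $1/n$ on all observations have squared differences summing to $1/N-1/n=o(1/n)$. By (11), $\Lambda_n$ differs from $n^{-1}\sum_{i\le n}(-\ln p_{X_i}-H)$ by $o(n^{-1/2})$ in $L_2$.

For a centered stationary sequence with a finite $u$th moment, $u>2$, and with $\sum_j\beta(j)^{1-2/u}<\infty$, the central limit theorem and the convergence of the variance are due to Ibragimov (1962). □

**Example 1** *Let $p_k=O(k^{-\alpha})$ with $\alpha>1$. Since $\zeta_{1,v}\le\sum_k\min(p_k,1/v)$, (2) holds with $\delta=1-1/\alpha$. Take $c=1/60$.*

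1. *If $\alpha=3/2$, the mean squared error of $\tilde H$ is $O((n\ln n)^{-2/3})$ for iid samples, $O(n^{-2/3})$ under geometric $\beta$-mixing, and $O((n\ln n)^{-4/7})$ if $\beta(j)=O(j^{-2})$.*
2. *If $\alpha=2$ and the sample is iid, then $\tilde H$ is asymptotically normal with the efficient variance $\operatorname{Var}(\ln p_{X_0})$. This boundary case lies outside the efficiency theorem of Mesner (2025).*

**Example 2** *Let $\{p_k\}$ belong to Zhang's subclass $P_1$, and let $\beta(j)=O(j^{-a})$ for some $a>1$. Then (2) holds with $\delta=a/(2a-1)<1$. With $c$ as in part 1 of Theorem 2, $\tilde H$ has mean squared error $O(1/n)$.*

## 3 Remarks

The rate for $\mathcal C_3$ reflects three separate obstacles. The term $1/n$ is ordinary sampling error. The term $n^{-a}$ is the cost of a single run that hides the whole sample; for $a<1$ it dominates exactly when $a\le\delta$. The remaining term arises because letters of total mass $t^{-a}$ may occur in runs of length $t$. For these letters the effective sample size is $(n\ln n)/t$, and equating $t^{-a}$ with $[t/(n\ln n)]^\delta$ gives $(n\ln n)^{-\gamma}$.

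The target throughout is the entropy of the marginal distribution. The upper bounds also apply to the sequence of pairs $(X_i,X_{i+1})$, whose mixing coefficients at lag $j$ are at most those of $\{X_i\}$ at lag $j-1$. They therefore extend to the entropy rate $H(X_0,X_1)-H(X_0)$ of a mixing Markov chain, provided that the laws of $X_0$ and of $(X_0,X_1)$ satisfy (2).

Computing (3) takes at most $2^r=O(n^{2c\ln2})$ evaluations of the plug-in. The admissible values of $c$ are small, however, and no claim is made about performance at moderate sample sizes. The lower bounds are worst-case statements over the classes. Two other *iid* properties of $\hat H_z$ are not claimed for $\tilde H$: the exponentially decaying bias on a fixed finite alphabet, and the $O(\ln n/n)$ variance bound for every distribution with finite entropy.

## 4 Comparison to Other Estimators

The logarithmic gain in Theorem 2 cannot be obtained by a sharper analysis of the estimators in (1).

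**Theorem 3** *For each of $\hat H$ and $\hat H_z$, and for all large $n$, the maximal squared bias is at least a positive constant times $n^{-2\delta}$ over $\mathcal C_1$, $(n/\ln n)^{-2\delta}$ over $\mathcal C_2$, and $n^{-2\gamma}$ over $\mathcal C_3$.*

*Proof.* Use the sequence with runs from the proof of Theorem 2, with $\bar n=n$ in the choice of $t$ and in (14). Let $q$ be uniform. Membership in the classes is verified exactly as before. Now $H=h(\mu)+\mu\ln K$, the quantity $\mu^2$ has the order asserted in the theorem, and $ES\le4n\mu/t\le8\eta K$.

Let $\hat\mu$ be the proportion of nonzero observations. At most $S$ distinct nonzero letters appear, so
$$\hat H\le h(\hat\mu)+\hat\mu\ln\max(S,1).$$
Conditioning on the index whose label is seen at time $i$ shows that $E(S\mid X_i\ne0)\le1+ES$. This is at most $9\eta K$ for large $n$. Jensen's inequality, applied to both terms, gives
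$$E\hat H\le h(\mu)+\mu\ln(9\eta K)=H+\mu\ln(9\eta).$$

Since $\sum_{j=y}^{n-1}1/j\le1/y+\ln(n/y)$, it follows from (1) that $\hat H_z\le\hat H+(S+1)/n$. For large $n$, $(ES+1)/n\le5\mu$. If $9\eta\le e^{-6}$, both estimators therefore have bias at most $-\mu$. □

In particular, for $\delta\le1/2$, geometric $\beta$-mixing already destroys the rate of Zhang's Theorem 2 for $\hat H_z$ in the worst case. The estimator $\tilde H$ restores that rate, and by Theorem 2 no estimator improves on it.
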